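# A Short Proof that QWI Converges under Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

QWI is a two time-scale Q-learning algorithm, due to Robledo, Borkar, Ayesta and Avrachenkov, that learns the Whittle indices of a finite discounted restless bandit. We give a short, self-contained proof of its almost sure convergence. The proof applies one lemma on scalar linear recursions twice and yields boundedness and convergence together, with no differential equation and no stability criterion. We assume that each index is the only subsidy at which the two actions tie, and that the time scales are separated at every state-action pair. Under the original hypotheses on step sizes and exploration, separation holds for every policy when the original experimental step sizes are used. For $\epsilon$-greedy policies it holds whenever the fast step size is nonincreasing or the arm is aperiodic. Some such condition is needed: we show by example that the original statement, read literally, is false.

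## 1. INTRODUCTION

In a Restless Multi-Armed Bandit Problem (RMABP), a controller shares a limited resource among several Markovian projects, which keep evolving whether or not they are served. Whittle [11] proposed to rank the projects by an index, namely the subsidy that makes resting a project as attractive as activating it.

Computing this index requires a model. When none is available, one can use the QWI algorithm of Robledo, Borkar, Ayesta and Avrachenkov [1], which runs Q-learning [13] on a fast time scale and adjusts the subsidy on a slow one. Proposition 3.1 of [1] asserts that the subsidy converges to the Whittle index.

The proof appears in the full-length version [2] and is adapted from the average-reward analysis of [3]. That analysis verifies the stability criterion of [4] for a synchronous scheme, transfers boundedness to the asynchronous scheme under further conditions on the step sizes, and concludes with the two time-scale ODE method [5]. More recent general theorems, for noise driven by a fixed Markov chain, rely on rescaled ODEs and compactness [6], or on Moreau envelopes and Poisson equations [7].

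The main contribution of this paper is a proof that needs none of these tools. We measure all errors against the largest error seen so far. An averaging lemma shows that on this scale the Q-values track their moving target. Indexability makes the index update a stable linear recursion, so the same lemma applies to it. The total error is therefore negligible compared with one plus its own running maximum, which forces it to zero. Beyond the basic facts of discounted dynamic programming, this argument uses only the convergence of $L^2$-bounded martingales.

Several ingredients are borrowed. Rescaling by a running maximum goes back to Tsitsiklis [8] and is used for two time scales in [4] and, most closely, in [6]. The contraction argument for the Q-values is that of [8, 9], and our condition on partial sums is of the Kushner–Clark type [10]. What we add is their combination with a linear form of the index update, which makes a separate stability proof unnecessary.

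The statement in [1] needs one correction. It compares the slow step size with the nominal fast step size, but a Q-value moves only when its state-action pair is visited. We make the comparison with the steps actually taken, and we derive this condition from the hypotheses of [1] for the step sizes used there and for $\epsilon$-greedy policies as described above. Section 5 shows that the printed hypotheses alone allow divergence, even with step sizes $n^{-2/3}$ and $1/n$.

## 2. RESTLESS MARKOVIAN BANDITS

### 2.1 Problem formulation and relaxation

There are $N$ projects, of which $M$ are activated at each step, with $0<M<N$. Whittle's relaxation replaces this constraint by a subsidy $\lambda$ for passivity, after which the projects can be studied separately. We fix one of them. It has a finite state space $S$, actions $a=0$ (passive) and $a=1$ (active), rewards $r(s,a)$, transition probabilities $p(j|s,a)$ and discount factor $\gamma\in(0,1)$.

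We write $i=(s,a)$ for a state-action pair and $\|\cdot\|$ for the maximum norm. The Bellman operator

$$
(T_\lambda Q)(s,a)=r(s,a)+(1-a)\lambda+\gamma\sum_j p(j|s,a)\max_b Q(j,b) \tag{1}
$$

is a $\gamma$-contraction. Its fixed point is $Q^*_\lambda=\max_\pi Q^\pi_\lambda$, where $\pi$ ranges over the finitely many stationary deterministic policies, and $Q^\pi_\lambda(s,a)$ is the discounted reward for playing $a$ in $s$ and following $\pi$ afterwards [12, Chapter 6].

### 2.2 Whittle index

Fix a reference state $x$ and put

$$
g(\lambda)=Q^*_\lambda(x,1)-Q^*_\lambda(x,0). \tag{2}
$$

For an indexable project, [1] defines the Whittle index $\lambda^*=\lambda^*(x)$ as the solution of $g(\lambda)=0$. Uniqueness of this solution is all that we use of indexability. Some definitions of indexability allow several solutions, and Remark 4.3 covers that case.

## 3. QWI ALGORITHM AND MAIN RESULT

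Let $S_n$ and $A_n$ be the state and action of the project at step $n$. Let $\mathcal F_n$ be the history up to and including the choice of $A_n$, so that $P(S_{n+1}=j\mid\mathcal F_n)=p(j|S_n,A_n)$. Given deterministic step sizes $\alpha(n),\beta(n)\ge0$, put

$$
\alpha_n(i)=\alpha(n)\,I\{(S_n,A_n)=i\}.
$$

QWI keeps one Q-table and one subsidy for each reference state $x$, which we omit from the notation. From arbitrary initial values, it iterates

$$
Q_{n+1}(i)=Q_n(i)+\alpha_n(i)\Big[r(i)+(1-a)\lambda_n+\gamma\max_bQ_n(S_{n+1},b)-Q_n(i)\Big], \tag{3}
$$

$$
\lambda_{n+1}=\lambda_n+\beta(n)\big(Q_n(x,1)-Q_n(x,0)\big). \tag{4}
$$

Besides indexability, the hypotheses of [1] are

$$
\sum_n\alpha(n)=\sum_n\beta(n)=\infty,\qquad \sum_n\big(\alpha(n)^2+\beta(n)^2\big)<\infty,\qquad \beta(n)=o(\alpha(n)), \tag{5}
$$

and sufficient exploration:

$$
\liminf_{n\to\infty}\frac1n\sum_{k=1}^nI\{(S_k,A_k)=i\}>0\quad\text{a.s., for every } i. \tag{6}
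$$

For a real sequence $d$ and a nonnegative sequence $a$, we write $d\ll a$ if, for every $\varepsilon>0$ and all sufficiently large $m$,

$$
\Big|\sum_{k=m}^n d_k\Big|\le\varepsilon\Big(1+\sum_{k=m}^n a_k\Big)\qquad\text{for all }n\ge m. \tag{7}
$$

This holds if $d_n=o(a_n)$ or if $\sum d_n$ converges, and it is preserved when two such sequences $d$ are added. We say that the time scales are *separated* if

$$
(\beta(n))_n\ll(\alpha_n(i))_n\quad\text{a.s., for every } i. \tag{8}
$$

This is the condition $\beta=o(\alpha)$, averaged over time and applied to the steps that each entry receives.

PROPOSITION 3.1. *Suppose that $\sum\alpha(n)^2<\infty$, that $\sum\beta(n)=\infty$, that (8) holds, and that $g$ has a unique zero $\lambda^*$. Then the iterates (3)–(4) satisfy $\lambda_n\to\lambda^*$ and $Q_n\to Q^*_{\lambda^*}$ a.s.*

To relate (8) to (5)–(6), call the policy *randomized* if, for some $\rho>0$ and all $n,j,b$,

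$$
P\big((S_{n+1},A_{n+1})=(j,b)\mid\mathcal F_n\big)\ge\rho\,p(j|S_n,A_n).
$$

The $\epsilon$-greedy policy of [1, 2] is randomized, with $\rho=\epsilon\min(M,N-M)/N$. Call the project *aperiodic* if the chain $(S_n,A_n)$ is aperiodic when actions are chosen by a fair coin.

PROPOSITION 3.2. *Under (5) and (6), condition (8) holds in each of the following cases:*

*(a) the policy is arbitrary, $\alpha$ is nonincreasing, and $\sum_{k=n}^{2n}\beta(k)\to0$;*

*(b) the policy is randomized, and either $\alpha$ is nonincreasing or the project is aperiodic.*

*In both cases, therefore, QWI converges a.s. to every Whittle index that is the unique zero of its function $g$.*

Case (a) covers all step sizes satisfying (5) with $\alpha$ nonincreasing and $\alpha(n)=O(1/n)$. This includes the choice $\alpha(n)=1/\lceil n/5000\rceil$ of [1], together with the intermittent $\beta$ used there.

## 4. CONVERGENCE ANALYSIS

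### 4.1 Two lemmas

Put $L=1/(1-\gamma)$.

LEMMA 4.1. *We have $\|Q^*_\lambda-Q^*_\mu\|\le L|\lambda-\mu|$. If $g$ has a unique zero $\lambda^*$, then $g(\lambda)=-\kappa(\lambda)(\lambda-\lambda^*)$, where $\kappa$ is bounded between two positive constants.*

PROOF. Each $Q^\pi_\lambda(s,a)$ is affine in $\lambda$, and its slope is the expected discounted time spent passive. The smallest slope is $1-a$, attained by the always active policy. The largest is $1-a+\gamma L\le L$, attained by the always passive policy. This gives the Lipschitz bound.

A maximum of finitely many affine functions has the smallest of their slopes near $-\infty$ and the largest near $+\infty$. Hence $g$ is continuous, has finitely many affine pieces, and has slope $-1$ on both unbounded pieces. On each side of $\lambda^*$, the ratio $\kappa(\lambda)=g(\lambda)/(\lambda^*-\lambda)$ is then continuous, nonzero, constant near $\lambda^*$, and tends to $1$ at infinity. So it lies between two positive constants. Set $\kappa(\lambda^*)=1$. ∎

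LEMMA 4.2. *Let $a_n\ge 0$, with $a_n\le1$ for large $n$ and $\sum a_n=\infty$. Let $K_n>0$ be nondecreasing and let $d\ll a$. If*

$$
y_{n+1}=(1-a_n)y_n+a_nu_n+K_nd_n,
$$

*then $\limsup|y_n|/K_n\le\limsup|u_n|/K_n$.*

PROOF. Fix $\varepsilon>0$, and take $m$ so large that $a_k\le1$ for $k\ge m$ and (7) holds on every interval starting at or after $m$. For $n\ge m$, put $w_k=\prod_{j=k+1}^n(1-a_j)$. Then

$$
y_{n+1}=w_{m-1}y_m+\sum_{k=m}^nw_ka_ku_k+\sum_{k=m}^nw_kK_kd_k,
$$

and $\sum_{k=m}^n w_ka_k=\sum_{k=m}^n(w_k-w_{k-1})\le1$.

The weights $v_k=w_kK_k/K_{n+1}$, for $m\le k\le n$, are nondecreasing and satisfy $0\le v_k\le w_k\le1$. Each set $\{k:v_k>t\}$ is thus an interval, and (7) gives

$$
\Big|\sum_kv_kd_k\Big|\le\int_0^1\Big|\sum_{k:\,v_k>t}d_k\Big|\,dt\le\varepsilon\Big(1+\sum_kv_ka_k\Big)\le2\varepsilon .
$$

Therefore

$$
\frac{|y_{n+1}|}{K_{n+1}}\le w_{m-1}\frac{|y_m|}{K_m}+\sup_{k\ge m}\frac{|u_k|}{K_k}+2\varepsilon .
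$$

As $n\to\infty$ we have $w_{m-1}\to0$, since $\sum a_n=\infty$. Now let $m\to\infty$ and then $\varepsilon\to0$. ∎

### 4.2 Proof of Proposition 3.1

Define the tracking error, the total error and the scale by

$$
e_n=Q_n-Q^*_{\lambda_n},\qquad z_n=|\lambda_n-\lambda^*|+\|Q_n-Q^*_{\lambda^*}\|,\qquad K_n=1+\max_{k\le n}z_k .
$$

Then $\|e_n\|\le LK_n$ and $\|Q_n\|\le CK_n$, where $C=1+\|Q^*_{\lambda^*}\|$. The sampling noise is

$$
\xi_{n+1}=\gamma\max_bQ_n(S_{n+1},b)-\gamma\sum_jp(j|S_n,A_n)\max_bQ_n(j,b).
$$

Since $K_n$ is $\mathcal F_n$-measurable, $\xi_{n+1}/K_n$ is a martingale difference, and it is bounded by $2C$. For each $i$, the series $\sum_n\alpha_n(i)\xi_{n+1}/K_n$ is therefore an $L^2$-bounded martingale and converges a.s.

Fix a sample path on which these series converge and (8) holds. The rest of the proof is deterministic. Note that (8) implies $\beta(n)\to0$ and, because $\sum\beta(n)=\infty$, also $\sum_n\alpha_n(i)=\infty$.

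*Step 1: the Q-values.* By (3),

$$
e_{n+1}(i)=(1-\alpha_n(i))\,e_n(i)+\alpha_n(i)\,u_n(i)+K_nd_n(i),
$$

where

$$
u_n=T_{\lambda_n}Q_n-Q^*_{\lambda_n},\qquad 
d_n(i)=\frac{\alpha_n(i)\xi_{n+1}}{K_n}+\frac{Q^*_{\lambda_n}(i)-Q^*_{\lambda_{n+1}}(i)}{K_n}.
$$

The first part of $d_n(i)$ is the term of a convergent series. The second is at most $2LC\beta(n)$ in absolute value, by Lemma 4.1 and (4). Hence $(d_n(i))_n\ll(\alpha_n(i))_n$ by (8).

Contraction gives $\|u_n\|\le\gamma\|e_n\|$. Applying Lemma 4.2 to each of the finitely many pairs $i$, we find that $\ell=\limsup\|e_n\|/K_n$ satisfies $\ell\le\gamma\ell$. Since $\ell\le L<\infty$, it follows that $\|e_n\|=o(K_n)$.

*Step 2: the index.* Put $y_n=\lambda_n-\lambda^*$ and $\kappa_n=\kappa(\lambda_n)$. By Lemma 4.1, update (4) reads

$$
y_{n+1}=(1-\beta(n)\kappa_n)\,y_n+\beta(n)\kappa_n\,\frac{e_n(x,1)-e_n(x,0)}{\kappa_n}.
$$

The last fraction is $o(K_n)$ by Step 1. Lemma 4.2, with $a_n=\beta(n)\kappa_n$ and $d=0$, gives $y_n=o(K_n)$.

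*Step 3: the scale.* We now have $z_n\le(1+L)|y_n|+\|e_n\|=o(K_n)$. For large $n$, therefore,

$$
K_n=\max(K_{n-1},1+z_n)\le\max(K_{n-1},1+K_n/2),
$$

which implies $K_n\le\max(K_{n-1},2)$. So $K_n$ is bounded, and $z_n=o(K_n)$ means that $z_n\to0$. ∎

### 4.3 Proof of Proposition 3.2

Fix $i$ and write $I_n=I\{(S_n,A_n)=i\}$. By (5), there are $\eta_m\to0$ such that $\beta(k)\le\eta_m\alpha(k)$ for all $k\ge m$, once $m$ is large.

*(a)* On almost every path, (6) provides an integer $c\ge2$ such that $\sum_{k\le j}I_k\ge j/c$ for all large $j$. For large $m$ and all $j\ge m$, it follows that $\sum_{k=m}^jI_k\ge(j-cm)^+/c$. Since $\alpha$ is nonincreasing, summation by parts gives

$$
\sum_{k=m}^n\alpha_k(i)\ge\frac1c\sum_{cm<k\le n}\alpha(k).
$$

Consequently

$$
\sum_{k=m}^n\beta(k)\le\sum_{k=m}^{cm}\beta(k)+c\,\eta_m\sum_{k=m}^n\alpha_k(i).
$$

The first term on the right tends to zero, because $[m,cm]$ is covered by a fixed number of intervals $[l,2l]$ with $l\ge m$. This proves (8).

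*(b)* The chain of pairs under fair-coin actions is irreducible, by (6). Let $q$ be its period. Choose a multiple $h$ of $q$ such that this chain can reach $i$ in exactly $h$ steps from every pair in the cyclic class of $i$.

Under any policy, the times at which $(S_n,A_n)$ lies in that class form an arithmetic progression $D$ of difference $q$, determined by the initial pair. Since the policy is randomized, there is $\delta>0$ with $E[I_n\mid\mathcal F_{n-h}]\ge\delta$ for all $n\in D$, $n>h$.

The series $\sum_{n>h}\alpha(n)\big(I_n-E[I_n\mid\mathcal F_{n-h}]\big)$ converges a.s., since it splits into $h$ martingales bounded in $L^2$, one for each residue of $n$ modulo $h$. Hence, for large $m$ and all $n\ge m$,

$$
1+\sum_{k=m}^n\alpha_k(i)\ \ge\ \delta\sum_{k\in D\cap[m,n]}\alpha(k)\ \ge\ \frac\delta q\sum_{k=m}^n\alpha(k)-\delta\alpha(m).
$$

The second inequality is trivial if $q=1$, and follows from monotonicity otherwise. Multiplying by $q\eta_m/\delta$ and using $\alpha(m)\to0$ gives (8). ∎

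### 4.4 Two remarks

REMARK 4.3 (ties). If we drop the uniqueness assumption from Proposition 3.1, the iterates are still a.s. bounded, and every limit point of $\lambda_n$ is a zero of $g$.

Indeed, $g$ has slope $-1$ at both ends, so it has a zero $\lambda^*$, and $g(\lambda)+\lambda$ is bounded. Step 1 is unchanged, so (4) reads

$$
\lambda_{n+1}=(1-\beta(n))\lambda_n+\beta(n)\big(O(1)+o(K_n)\big).
$$

If $K_n\to\infty$, Lemma 4.2 gives $\lambda_n-\lambda^*=o(K_n)$, and Step 3 yields a contradiction. Thus $K_n$ is bounded, and $\lambda_{n+1}-\lambda_n=\beta(n)(g(\lambda_n)+o(1))\to0$.

The limit points of $\lambda_n$ therefore form a compact interval. If it is a single point, $g$ vanishes there because $\sum\beta(n)=\infty$. Otherwise each interior point is crossed infinitely often in both directions, which is impossible where $g\ne0$. By continuity, $g$ vanishes on the whole interval.

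REMARK 4.4 (variants). Sampled rewards with conditional mean $r(S_n,A_n)$ and bounded conditional variance only add a term to $\xi_{n+1}$. The martingale remains bounded in $L^2$, since $K_n\ge1$. When $\alpha$ is nonincreasing, one may also index it by the number of visits to $i$, as in [3]. This increases $\alpha_n(i)$, which preserves (8), and it keeps $\sum_n\alpha_n(i)^2\le\sum_n\alpha(n)^2$.

## 5. COUNTEREXAMPLES WITHOUT SEPARATION

Both examples satisfy (5) and (6). Their transitions do not depend on the action and $r\equiv0$, so $g(\lambda)=-\lambda$ and the project is indexable with index $0$. Each becomes an RMABP with $N=2$ and $M=1$ on adding a copy that takes the opposite action.

### 5.1 Long gaps between visits

Take a single state, $\gamma=1/10$, $\alpha(n)=n^{-2/3}$ and $\beta(n)=1/n$. Write $Q_n(a)$ for the two Q-values. Let $t_0$ be a multiple of $20$, so large that for every $t\ge t_0$ the product of the factors $1-\alpha(n)$ over each of $[t,1.05t)$ and $[1.05t,1.1t)$ is at most $1/40$.

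Put $t_k=10^{7k}t_0$. Play passive on $[t_k,1.05t_k)$ and active on $[1.05t_k,t_{k+1})$, so that both actions have positive lower frequency. Start at time $t_0$ with $Q=0$ and $\lambda=1$. Equivalently, shift both step-size sequences and start at time $1$.

We claim that $0<|\lambda_{t_k}|$ and $\|Q_{t_k}\|\le|\lambda_{t_k}|$ together imply

$$
\|Q_{t_{k+1}}\|\le2|\lambda_{t_k}|\le|\lambda_{t_{k+1}}|.
$$

The dynamics are positively homogeneous, so we may assume $\lambda_{t_k}=\sigma\in\{-1,1\}$. Write $t=t_k$.

In the passive phase the steps $\beta(n)$ sum to at most $0.05$. As long as $\|Q_n\|\le2$, we have $|\lambda_n-\sigma|\le0.2$, so the target $\lambda_n+\gamma\max_bQ_n(b)$ of the update is within $0.4$ of $\sigma$. By induction, $\|Q_n\|\le2$ throughout the phase. At its end $|Q_n(0)-\sigma|\le0.4+3/40<1/2$.

In the active phase $Q_n(0)$ is frozen, and the target $\gamma\max_bQ_n(b)$ has absolute value at most $0.2$. Thus $\|Q_n\|\le2$ persists, and from time $1.1t$ on we have $|Q_n(1)|\le0.2+2/40=1/4$. At time $1.1t$ we have $\sigma\lambda_n\le1.4$, and afterwards $\sigma(Q_n(1)-Q_n(0))\le-1/4$. Hence

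$$
\sigma\lambda_{t_{k+1}}\le1.4-\tfrac14\log(10^7/1.1)<-2.
$$

This proves the claim, and so $|\lambda_{t_k}|\ge2^k$. The printed hypotheses of [1] thus do not imply convergence, and the condition on $\beta$ in case (a) cannot be relaxed to $\beta(n)=O(1/n)$.

### 5.2 Step sizes in phase with a periodic project

Take two states that alternate deterministically, and choose actions by a fair coin. Let $\alpha(n)=1/n$ and $\beta(n)=1/(n\log(n+1))$ for odd $n$, and let both vanish for even $n$. If $x$ is the state occupied at even times, then $Q_n(x,\cdot)$ never changes. So $|\lambda_n|\to\infty$ whenever the two initial values at $x$ differ. Hence the monotonicity in case (a), and the alternative of monotonicity or aperiodicity in case (b), cannot be omitted.

## 6. CONCLUSIONS

We have proved that QWI converges to each uniquely defined Whittle index when the time scales are separated at every state-action pair. Separation holds for the step sizes of [1] under any sufficiently exploring policy, and for randomized policies under the conditions of Proposition 3.2(b). The proof treats both updates as linear averaging on the scale of the largest past error, so boundedness comes out of the convergence argument itself. It relies on discounting through the inequality $\ell\le\gamma\ell$, and we leave open whether the average-reward algorithm of [3] has a similarly short analysis.
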